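\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nets}[1]{\mathcal{N}^*_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Skinny Layers Cannot Create Bounded Components:\\
A Short Proof of Johnson's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding layers to a neural network does not always make up for a lack of width.
Johnson showed that, for a broad class of activation functions, networks no
wider than their input cannot approximate a function whose level sets have a
bounded component. In this paper, we give a short proof that leaves the weights
and the activation function unchanged. It rests on one observation: the
preimage of a box under a layer is convex. We also show that ``component'' must
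mean a maximal connected subset, as it does in Johnson's written definition.
For path components in the usual sense, the statement is false.
\end{abstract}

\section{Introduction}

Anyone designing a neural network has to decide how wide its layers should be,
so it helps to know which widths are too small at every depth. One hidden layer
of sigmoids can approximate any continuous function on a compact set if its
width is unrestricted~\cite{cybenko}. Johnson~\cite{johnson} showed that the
picture changes when no layer is wider than the input: a function that such
networks approximate cannot have a bounded component in any level set.

Johnson's proof first replaces the network by a nearby one whose hidden layers
are one-to-one. In this paper we show that this reduction is unnecessary. If
the preimage of an open set under a skinny layer has a bounded component, then
the layer does not lower the dimension, and the open set has a bounded
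component too. A bounded component can therefore be passed from each layer to
the next. This is impossible, because the dimension has to drop to one by the
time we reach the output. Beyond linear algebra, the proof uses only the
intermediate value theorem and the basic properties of compact and connected
sets.

Section~\ref{sec:related} compares this argument with earlier ones,
Section~\ref{sec:terms} fixes the notation, and Section~\ref{sec:outline}
states the Theorem. Sections~\ref{sec:layer} and~\ref{sec:limit} contain the
whole proof. Section~\ref{sec:examples} gives examples that mark the limits of
the statement, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The proof in~\cite{johnson} has three stages. The first pads the hidden layers
to full width, makes the weight matrices invertible and the activation
one-to-one, and controls the error through the composition. The second
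identifies each level set of the new network with an open subset of a
hyperplane. The third passes to the limit by surrounding a bounded component
with a neighborhood whose frontier misses the level set. As written, this last
stage assumes that the component is a positive distance from the rest of the
level set. That can fail, as it does for the origin in the zero set of
$|x|\sin(1/|x|)$, so a further separation argument is needed. Chu and
Weinkove~\cite[Lemma 5.1]{chu} recently gave an efficient form of the first
stage, which adds a small multiple of the identity to every map in the network.
Here, Lemma~\ref{lem:layer} replaces the first two stages together, and
Lemma~\ref{lem:limit} replaces the third without separating anything.

Hanin and Sellke~\cite{hanin} follow level sets through an unperturbed network,
using the piecewise affine form of ReLU. Nguyen, Mukkamala and
Hein~\cite{nguyen} pull decision regions back one layer at a time to prove that
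they are connected. Beise, Dias Da Cruz and Schr\"oder~\cite{beise1} prove that
the components of decision regions are unbounded for ReLU and for strictly
monotone continuous activations. For those activations, this is essentially our
intermediate statement about preimages of open intervals. They start from the
fact that $n$ half-spaces cannot enclose a point of $\R^n$, then perturb the
matrices and apply invariance of domain.

The closest argument in overall plan is that of Beise and Dias Da
Cruz~\cite{beise2}, on basins of attraction of autoencoders with monotone
activations. They push a bounded set forward to the first matrix with a kernel,
and obtain a contradiction from a line in that kernel. We use the same plan. To
cross an activation $\varphi$, they prove
$\partial\varphi(D)\subset\varphi(\partial D)$ for bounded $D$ by deforming
$\varphi$ through homeomorphisms. We use convexity instead, and have no
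boundaries to track. They also show that a surjective monotone activation pulls
connected open sets back to connected sets. That result and our
Lemma~\ref{lem:layer} are both in the spirit of the classical theory of maps
with connected fibers~\cite{whyburn}.

The corollary that universal approximation requires more width than the input
dimension has other proofs. Rochau, Chan and Gottschalk~\cite{rochau} reduce it
to a property of homeomorphisms. Ren and Lim~\cite[Theorem E.1]{ren} derive it
from the invariance of linking numbers, without approximating the activation by
one-to-one functions. This corollary needs only one function that cannot be
approximated, while the Theorem below restricts every level set of every
function that can.

\section{Terminology and Notation}
\label{sec:terms}

A \emph{layer} with activation $\sigma:\R\to\R$ is a map
$T=\sigma\circ A:\R^k\to\R^m$, where $A$ is affine and $\sigma$ acts on each
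coordinate. Following~\cite{johnson}, we write $\Nets{\varphi,n}$ for the
family of all compositions of layers
\[
f=T_\kappa\circ\cdots\circ T_1,\qquad T_i:\R^{n_{i-1}}\to\R^{n_i},
\]
of any depth $\kappa$, with $n_0=n$, $n_\kappa=1$ and every $n_i\le n$. The
hidden layers have activation $\varphi$. The output layer may use either
$\varphi$ or the identity.

A family $M$ of continuous functions \emph{approximates} $g:\R^n\to\R$ if, for
each compact set $B$ and each $\varepsilon>0$, some $f\in M$ satisfies
$|f-g|<\varepsilon$ on $B$. Such a $g$ is necessarily continuous. An activation
is \emph{approximated by one-to-one functions} if it is a uniform limit of
continuous one-to-one functions. \emph{Monotone} means non-decreasing or
non-increasing. A \emph{box} is a product of bounded open intervals.

A \emph{component} of a set is a maximal non-empty connected subset. Johnson
uses the name ``path component'', but defines it as a maximal connected
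subset~\cite[Section 4]{johnson}, and we keep that definition.
Section~\ref{sec:examples} shows that the Theorem would be false for maximal
path connected subsets.

\section{Outline of the Main Result}
\label{sec:outline}

\begin{definition}
A function $g:\R^n\to\R$ has \emph{unbounded level components} if none of the
sets $g^{-1}(y)$, $y\in\R$, has a bounded component.
\end{definition}

\begin{theorem}[Johnson]
\label{thm:main}
Let $n\ge2$, and let $\varphi$ be a continuous activation function that is
approximated by one-to-one functions. Then every function approximated by
$\Nets{\varphi,n}$ has unbounded level components.
\end{theorem}

The original statement asks for $\varphi$ to be uniformly continuous, which we
will not need.

We work with preimages of open sets until the last moment.
Lemma~\ref{lem:layer} carries a bounded component across one layer. Repeating
it shows that the preimage of an open interval under a network has no bounded
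component. Lemma~\ref{lem:limit} then shrinks the interval and the
approximation error to zero at the same time.

\section{Characterizing preimages under one layer}
\label{sec:layer}

\begin{lemma}
\label{lem:layer}
Let $T=\sigma\circ A:\R^n\to\R^m$ be a layer with $m\le n$ and with $\sigma$
continuous and monotone. Let $U\subset\R^m$ be open. If $T^{-1}(U)$ has a
bounded component $V$, then $m=n$ and $U$ has a bounded component.
\end{lemma}

\begin{proof}
Let $Q=I_1\times\cdots\times I_m\subset U$ be any box that meets $T(V)$. There
is at least one, since $U$ is open. By monotonicity each $J_i=\sigma^{-1}(I_i)$
is an interval, so
\[
P=T^{-1}(Q)=A^{-1}(J_1\times\cdots\times J_m)
\]
is convex. As a connected subset of $T^{-1}(U)$ that meets $V$, it lies in $V$.
In particular, $P$ is non-empty and bounded.

Since $P$ contains no line, $A$ is one-to-one. Hence $m=n$ and $A$ is onto, so
$J_1\times\cdots\times J_m=A(P)$ is also non-empty and bounded. The monotone
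function $\sigma$ thus lies below $I_i$ on one side of $J_i$ and above $I_i$ on
the other, and the intermediate value theorem gives $\sigma(J_i)=I_i$.
Therefore $Q=T(P)\subset T(V)$.

So every box in $U$ either lies in $T(V)$ or misses it. This makes the
non-empty set $T(V)$ both open and closed in $U$, so it contains a component of
$U$. That component is bounded, because it lies in the compact set
$T(\overline V)$.
\end{proof}

\section{Characterizing level sets of a limit}
\label{sec:limit}

We use a textbook fact~\cite[Chapter I]{nadler}: the intersection of compact
connected sets $C_1\supset C_2\supset\cdots$ in $\R^n$ is connected. (If it
split into two disjoint non-empty compact sets, these would have disjoint open
neighborhoods. By compactness, the two neighborhoods would cover some $C_j$,
and so disconnect it.)

\begin{lemma}
\label{lem:limit}
Let $M$ be a family of continuous functions $\R^n\to\R$ such that $f^{-1}(I)$
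has no bounded component for any $f\in M$ and any open interval $I$. Then every
function $g$ approximated by $M$ has unbounded level components.
\end{lemma}

\begin{proof}
Fix a point $x$, put $y=g(x)$, and let $B$ be a closed ball centered at $x$.
For $j\ge1$, let $C_j$ be the component of $x$ in the compact set
\[
\{p\in B: |g(p)-y|\le 2/j\}.
\]
Choose $f\in M$ with $|f-g|<1/j$ on $B$. The open set $\{|f-y|<1/j\}$ contains
$x$. Its component at $x$ is unbounded by hypothesis, and is path connected
because it is open. Follow a path in it from $x$ until the path first meets
$\partial B$. Along the way $|g-y|<2/j$, so $C_j$ meets $\partial B$.

The sets $C_j$ are compact, connected and decreasing. Their intersection is
therefore a connected subset of $g^{-1}(y)$ that contains $x$ and, by
compactness, meets $\partial B$. Since $B$ can be arbitrarily large, the
component of $x$ in $g^{-1}(y)$ is unbounded.
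\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Continuous one-to-one functions on $\R$ are monotone. In a sequence of them
converging to $\varphi$, infinitely many have the same direction, so $\varphi$
is monotone.

Let $f=T_\kappa\circ\cdots\circ T_1$ be in $\Nets{\varphi,n}$ and let $I$ be an
open interval. Define open sets by $U_\kappa=I$ and $U_{i-1}=T_i^{-1}(U_i)$. If
$U_0=f^{-1}(I)$ had a bounded component, then applying Lemma~\ref{lem:layer} to
$T_1,\ldots,T_\kappa$ in turn would give $n=n_1=\cdots=n_\kappa=1$. Since
$n\ge2$, it has none, and Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

Two familiar functions show the role of the hypotheses. The function
$\sum_i\max(x_i,0)+\max(-\sum_i x_i,0)$ is a ReLU network with $n+1$ hidden
nodes. The function $\sum_i|x_i|$ is a network with $n$ hidden nodes and a
non-monotone activation. Each vanishes only at the origin.

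The remaining example concerns the meaning of ``component''. For the rest of
this section, a \emph{path component} is a maximal path connected subset. A
path component at positive distance from the rest of its level set is a
component, so Theorem~\ref{thm:main} shows that it is unbounded. This is the
case that the limiting argument in~\cite{johnson} treats. Other path components
can be bounded, even for a single network, as the following variant of the
topologist's sine curve shows.

\begin{proposition}
There are a Lipschitz activation $\varphi$, approximated by one-to-one
functions, and a network $f\in\Nets{\varphi,2}$ such that the segment
$S=\{0\}\times[-1,1]$ is a path component of $f^{-1}(0)$.
\end{proposition}

\begin{proof}
Let $a(s)=s^2\sin(1/s)$, with $a(0)=0$, and let $d(s)=\max(s-1,0)+\min(s+1,0)$.
Since $|a'|\le3$, both $3s+a(s)$ and $d(s)$ are non-decreasing and Lipschitz.
Define
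\begin{align*}
\varphi(s)&=s &&\text{for } |s|\le10,\\
\varphi(20+s)&=20+d(s) &&\text{for } |s|\le2,\\
\varphi(40+s)&=40+3s+a(s) &&\text{for } |s|\le2,
\end{align*}
and extend $\varphi$ continuously, making it affine on the two gaps and
constant on the two remaining rays. As $|a(s)|\le|s|$, the result is
non-decreasing. It is Lipschitz, and it is the uniform limit of the one-to-one
functions $\varphi+\frac1j\arctan$.

Consider the network with input $(s,t)$, hidden layers
\[
(h_1,h_2)=\bigl(\varphi(s),\,\varphi(t+20)\bigr),\qquad
(k_1,k_2)=\bigl(\varphi(h_1+40),\,\varphi(3h_1+h_2-20)\bigr),
\]
and output $f=k_2-k_1+40$. On the square $[-2,2]^2$ we have $k_1=40+3s+a(s)$
and $k_2=3s+d(t)$, so
\[
f(s,t)=d(t)-a(s).
\]
Here $|f|\le3$, so applying $\varphi$ at the output would change nothing on the
square. The zeros of $f$ in the square with $s=0$ are exactly the points of
$S$. At a zero in the square, $a(s)>0$ forces $t>1$, and $a(s)<0$ forces
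$t<-1$.

Suppose that a path in $f^{-1}(0)$ is in $S$ at some time. During a short
interval around that time, it stays in the square and $t$ varies by less than
$2$. If $s$ were not identically zero on this interval, then $a(s)$ would take
both signs there, and $t$ would vary by more than $2$. So the set of times at
which the path is in $S$ is open. It is also closed, so the path never leaves
$S$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In this paper, we derive Johnson's Theorem from the fact that a layer pulls
boxes back to convex sets. Singular matrices, narrow hidden layers, flat parts
of the activation and the output layer are all covered by the same Lemma, so
none of them has to be perturbed or treated separately. Working with open sets
also supplies the paths needed to pass to a limit, which the level sets
themselves may lack.

\end{document}
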